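\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\bf The Exact Price of Model-Free Dimension Reduction\\ for High-Dimensional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a class label depends on $p$ predictors only through $d$ linear indexes built from $s$ of them, and that the sample size $n$ satisfies $s\log(p/s)/n\to c$. We find the limit of the minimax misclassification probability for an arbitrary measurable link. When nothing is assumed about the predictors beyond the indexes, the limit is the largest Bayes error obtainable by degrading the indexes at a cost of $c$ nats of information about the label. We prove this for two classes and every $d$, and for any number of classes when $d=1$. When the predictors are normal apart from the indexes, with arbitrary covariance, we find the limit for every $d$ and any number of classes. It is the largest Bayes error obtainable by adding normal noise that lowers an entropy index by at most $c$. One procedure attains both limits without knowing the link, the covariance, $d$ or $s$. It samples a few indexes from exponential weights and then classifies with them. The procedure is not computationally efficient.
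\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Classification; Entropy index; Minimax risk; Sparsity; Sufficient dimension reduction.

\noindent{\sl MSC2020 subject classifications}: Primary 62H30; secondary 62C20, 62B10.
\end{quote}

\section{Introduction}

Sufficient dimension reduction replaces a vector $X$ of $p$ predictors by a few linear indexes that carry all of its information about a response $Y$ (Li, 1991; Cook, 1998). When $Y$ is a class label, the reduction is judged by the error of the classifier that follows it. Chen, Wu, Yao and Zhang (2018) designed a method for this purpose, which maximizes the mean variance index of Cui, Li and Zhong (2015) over projections. Their aim was to avoid a model for the link, the linearity condition and the estimation of a precision matrix. Their experiments include $p>n$, but their consistency theorem requires $p^{p/2}=o(\sqrt n)$. For rare and weak signals they suggested penalizing or thresholding the maximizer, and left the theory open. They also conjectured that reducing the dimension before classifying improves accuracy. One question lies behind these suggestions. If the link and the law of the predictors are unknown and $p$ is very large, what misclassification probability can be guaranteed, and can dimension reduction attain it?

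The existing answers are of two kinds. The first gives minimax rates, up to constants, when only $s$ predictors are useful. See Cai and Zhang (2019) for linear discriminant analysis (LDA), Abramovich and Grinshtein (2019) for logistic regression, and Lin, Li, Huang and Liu (2021) for sliced inverse regression. These rates do not determine the error when $s\log(p/s)$ is comparable to $n$. Verzelen (2012) showed that the prediction risk in Gaussian linear regression grows exponentially in $s\log(p/s)/n$, with an unspecified constant in the exponent.

The second kind is sharp but concerns a specific model. Classification boundaries for two normal classes with identity covariance or sparse precision matrix were studied by Donoho and Jin (2008), Ingster, Pouet and Tsybakov (2009) and Fan, Jin and Yao (2013). Guo, Ghosh, Weng and Maleki (2024) found the sharp constant for linear regression with Gaussian design when $s\log(p/s)=o(n)$. Closest to our setting are the all-or-nothing theorem of Reeves, Xu and Zadik (2019) and the work of Luneau, Barbier and Macris (2020), who computed the limiting mutual information and estimation error in sparse generalized linear models. Both papers assume independent normal predictors, one index, a known link and a known prior.

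In this article we determine the minimax error itself, for every measurable link, when $s\log(p/s)/n\to c\in(0,\infty)$. The price of not knowing the indexes turns out to be exactly $c$ nats, lost in the least favourable way. We give one formula when the predictors are otherwise unrestricted, for two classes or for one index. We give another when the predictors are normal apart from the indexes, for any numbers of classes and indexes. A single two-step procedure attains both. With one index and normal noise, we also show that every method that keeps only $O(s)$ predictors is strictly suboptimal whenever the problem is nontrivial.

Several tools are borrowed. Time-averaged exponential weights and their logarithmic loss bound come from Yang and Barron (1999) and Catoni (2004), and the first half of Theorem \ref{t1} adapts that bound. Alquier and Biau (2013) used exponential weights for sparse single-index regression, and Haussler, Kearns and Schapire (1994) bounded classification error by information gain. Candidates that abstain at first resemble the specialists of Freund, Schapire, Singer and Warmuth (1997), and the sampling step is Maurey's argument. The lower bounds use soft covering (Wyner, 1975; Han and Verd\'u, 1993) for the sparse superposition codes of Joseph and Barron (2012). To our knowledge the minimax formulas, the least favourable designs and the covariance-free bound for the entropy index are new.

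Section \ref{s2} describes the reduction. Section \ref{s3} states the minimax theorems, and Section \ref{s4} evaluates them in standard models. Section \ref{s5} concludes. All proofs are in the Appendix.

\section{Method}\label{s2}

\subsection{The model and the entropy index}

Let $Y\in\{1,\dots,R\}$, with $\pi_y=\PP(Y=y)>0$. Logarithms are natural, $H$ is entropy, $I$ is mutual information and $\gamma_d=N(0,I_d)$. The Bayes error based on a random element $V$ is
\[
e(V)=1-\E\max_y\PP(Y=y\mid V).
\]
If $V$ is a vector with finite second moments, let $V^*$ be normal with the same mean and covariance, and independent of $Y$. Define the \emph{entropy index}
\[
J(V)=\KL\{\mathrm{law}(V,Y)\,\|\,\mathrm{law}(V^*,Y)\}=I(Y;V)+\KL\{\mathrm{law}(V)\,\|\,\mathrm{law}(V^*)\}.
\]
It is affine invariant. Its second term is the classical index of projection pursuit (Huber, 1985).

Let $\nu$ be a law on $\RR^d\times\{1,\dots,R\}$. Let $\cP=\cP(\nu,p,s)$ consist of all laws of $(X,Y)$ on $\RR^p\times\{1,\dots,R\}$ for which there are $b_0\in\RR^d$ and $B\in\RR^{p\times d}$, with at most $s$ nonzero rows, such that
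\begin{equation}\label{model}
U=b_0+B^\T X,\qquad (U,Y)\sim\nu,\qquad Y\indep X\mid U.
\end{equation}
Let $\cN\subset\cP$ be the subclass with \emph{normal noise}, in which also
\begin{equation}\label{normal}
X=a_0+AU+W,\qquad W\text{ centred normal and independent of }(U,Y).
\end{equation}
Here $a_0$, $A$ and the covariance of $W$ are arbitrary. This is a supervised form of the model of Blanchard et al.\ (2006). It covers index models with normal predictors, and models with normal classes such as LDA and that of Cook and Forzani (2009).

We use the following conditions.

(1) $R$, $d$ and $\nu$ are fixed. Under $\nu$, the vector $U$ has a Lebesgue density, mean zero and covariance $I_d$.

(2) $s\to\infty$, $s/n\to0$ and $n^{-1}s\log(p/s)\to c\in(0,\infty)$.

(3) $J(U)<\infty$.

The values of the mean and covariance in Condition (1) are a normalization, and no regularity of the link $\PP(Y=y\mid U=u)$ is required. Condition (2) is the rare and weak scaling, since $s$ equal coefficients of total size one are each of order $\{\log(p/s)/n\}^{1/2}$. Condition (3) is used only for results involving $J$. It holds whenever $U$ has a bounded density.

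\subsection{Sampled indexes for sufficient dimension reduction}

A \emph{score} of dimension $d'$ is a bounded function $g(u,y)$ that is Lipschitz in $u\in\RR^{d'}$. It is a \emph{label score} if $R^{-1}\sum_y e^{g(u,y)}=1$ for every $u$. It is an \emph{entropy score} if $\int e^{g(u,y)}\gamma_{d'}(du)=1$ for every $y$. By the Donsker--Varadhan formula, in dimension $d$,
\begin{equation}\label{dv}
\sup_{\text{label scores}}\E g(U,Y)=\log R-H(Y\mid U),\qquad
\sup_{\text{entropy scores}}\E g(U,Y)=J(U).
\end{equation}
Both suprema can be restricted to countable lists that do not depend on $\nu$. Indeed, in each dimension take a countable, uniformly dense set of compactly supported Lipschitz functions, and subtract the logarithm of the appropriate normalizing factor. Fix the two lists, covering all dimensions, so that the $j$th member of each has dimension at most $j$.

Let $k=k_n\to\infty$ be any integer sequence with $k\le\log\log n$ for large $n$. Set aside the last $n_2=\lceil\sqrt n\rceil$ observations. Given a score $g$ of dimension $d'$ and a block length $m$, a \emph{run} consists of three steps.

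\emph{Step 1: candidates.} A candidate is a pair $\theta=(S,G)$, where $S\subset\{1,\dots,p\}$ and $G\in\RR^{(|S|+1)\times d'}$. Under the prior $\Pi$, the size $|S|$ is uniform on $\{1,\dots,\min(n,p)\}$, the set $S$ is uniform given its size, and $G$ has independent standard normal entries. Put $\tilde x_S=(1,x_S^\T)^\T$ and $n_S=\lceil(n|S|)^{1/2}\rceil$, and define
\[
C_S=\sum_{i\le n_S}\tilde X_{i,S}\tilde X_{i,S}^\T,\qquad
u_\theta(x)=(n_S/|S|)^{1/2}\,G^\T(C_S^{+})^{1/2}\tilde x_S,
\]
where $+$ denotes the Moore--Penrose inverse.

\emph{Step 2: block scores.} From the first $n-n_2$ observations form $T=\lfloor(n-n_2)/m\rfloor$ consecutive blocks $O_1,\dots,O_T$ of length $m$. Call $\theta$ \emph{active} at time $t$ if $(t-1)m\ge n_S$. For a block $o=(x_i,y_i)_{i\le m}$, let $u_i=u_\theta(x_i)$, with mean $\bar u$ and covariance $\hat\Sigma=m^{-1}\sum_i(u_i-\bar u)(u_i-\bar u)^\T$. For active $\theta$ put
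\begin{equation}\label{score}
F_{t,\theta}(o)=
\begin{cases}
\sum_i g(u_i,y_i)&\text{for a label score},\\
\sum_i g\{\hat\Sigma^{-1/2}(u_i-\bar u),y_i\}&\text{for an entropy score}.
\end{cases}
\end{equation}
The second expression is taken to be $0$ if $\hat\Sigma$ is singular. For inactive $\theta$ put $F_{t,\theta}=0$.

\emph{Step 3: sampling.} Let $\Pi_t(d\theta)\propto\exp\{\sum_{t'<t}F_{t',\theta}(O_{t'})\}\Pi(d\theta)$. Draw $k$ independent pairs $(t_j,\theta_j)$, with $t_j$ uniform on $\{1,\dots,T\}$ and $\theta_j\sim\Pi_{t_j}$. Keep the indexes $u_{\theta_j}$ for which $\theta_j$ is active at $t_j$, and record
\[
\hat\ell(o)=k^{-1}\sum_{j\le k}\exp F_{t_j,\theta_j}(o).
\]

Make one run with $m=1$ for each of the first $k$ label scores. Make one run for each of the first $k$ entropy scores and each $m\le k$. Let $\hat V=\hat V(X)$ collect all the indexes kept. It is an affine function of $X$ of dimension at most $2k^4$, so the number of indexes may grow as slowly as we wish.

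Quantities such as $J(\hat V)$ refer to a new observation $(X,Y)$, with the training sample and the draws held fixed.

\begin{theorem}\label{t1}
Under Conditions (1) and (2), for every $\epsilon>0$,
\[
\PP\{I(Y;X\mid\hat V)>c+\epsilon\}\to0
\]
uniformly over $\cP$. If Condition (3) also holds, then
\[
\PP\{J(\hat V)<J(U)-c-\epsilon\}\to0
\]
uniformly over the members of $\cP$ with finite second moments.
\end{theorem}

In this regime sample variances are not uniformly accurate over sparse directions. This is why each candidate is standardized within each block in (\ref{score}).

\section{Sampled indexes in classification}\label{s3}

Each run with a label score gives class probabilities $\hat q(y\mid x)=\hat\ell(x,y)/R$ that depend on $x$ only through $\hat V(x)$. Consider all rules that are functions of the indicators of $k$ half-spaces in $\hat V$. Add all rules that are functions of the rounded vector $(\lfloor k\hat q(y\mid x)\rfloor/k)_{y\le R}$ from one label run. Let $\hat\psi$ be a rule in this collection that makes the fewest mistakes on the $n_2$ observations set aside. It uses no knowledge of $\nu$, $d$, $s$ or the law of $X$.

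For a class $\mathcal C$ of laws, the minimax error is
\[
\mathcal R_n(\mathcal C)=\inf_\psi\sup_{\mathcal C}\PP\{\psi(X_{n+1})\ne Y_{n+1}\}.
\]
The infimum is over all classifiers trained on $n$ independent observations. They may be randomized and may depend on $\nu$ and $s$.

\subsection{Unrestricted predictors}

Define
\begin{equation}\label{EP}
\cE_\cP(c)=\sup\{e(V):\ Y\indep V\mid U,\ \ I(Y;U\mid V)\le c\},
\end{equation}
where $V$ ranges over random vectors defined jointly with $(U,Y)\sim\nu$. Let $h$ be the binary entropy function.

\begin{theorem}\label{t2}
Under Conditions (1) and (2),
\[
\limsup_n\ \sup_\cP\PP\{\hat\psi(X_{n+1})\ne Y_{n+1}\}\le\cE_\cP(c).
\]
If $R=2$ or $d=1$, then $\mathcal R_n(\cP)\to\cE_\cP(c)$. For $R=2$, with $\eta=\PP(Y=1\mid U)$,
\begin{equation}\label{binary}
\cE_\cP(c)=e(U)+\sup_\alpha\Big\{\E[\alpha|\eta-\tfrac12|]:\ \E[\alpha(\eta-\tfrac12)]=0,\ \ \E[\alpha\{\log2-h(\eta)\}]\le c\Big\},
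\end{equation}
where $\alpha=\alpha(U)$ ranges over measurable functions with values in $[0,1]$.
\end{theorem}

For two classes, then, the minimax error depends on the model only through the distribution of $\eta$. The number of indexes and the shape of the decision boundary have no further effect.

The least favourable design reveals a degraded copy $V$ of the indexes. Given $V$, each label carries fewer than $c$ nats about the location of the useful predictors. That is too little to improve on $V$ at all.

\subsection{Normal noise}

For a symmetric $d\times d$ matrix $0\preceq Q\preceq I_d$, let
\[
V_Q=Q^{1/2}U+(I_d-Q)^{1/2}\varepsilon,
\]
where $\varepsilon\sim\gamma_d$ is independent of $(U,Y)$. Define
\begin{equation}\label{EN}
\cE_\cN(c)=\max\{e(V_Q):\ 0\preceq Q\preceq I_d,\ \ J(V_Q)\ge J(U)-c\}.
\end{equation}

\begin{theorem}\label{t3}
Under Conditions (1)--(3), for every $R$ and $d$, the maximum in (\ref{EN}) is attained, and
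\[
\lim_n\mathcal R_n(\cN)=\lim_n\ \sup_\cN\PP\{\hat\psi(X_{n+1})\ne Y_{n+1}\}=\cE_\cN(c).
\]
\end{theorem}

Thus a minimax problem over all covariance matrices reduces to an optimization over $d\times d$ matrices. Theorems \ref{t2} and \ref{t3} also give a precise form to the two-step principle of Chen et al.\ (2018). In the cases covered, no classifier has a smaller limiting worst-case error than one that first reduces $X$ to a few linear indexes.

\subsection{Methods that keep few predictors}

Let $d=1$, and let $q_c$ be the smallest $q\in[0,1]$ with $J(V_q)\ge J(U)-c$. Then $q_c<1$ and $\cE_\cN(c)=e(V_{q_c})$.

\begin{theorem}\label{t4}
Assume Conditions (1)--(3) with $d=1$, and fix $\kappa>0$. Suppose that, given its training sample and randomization, $\psi_n$ depends on at most $\kappa s$ coordinates of $X_{n+1}$. Then
\[
\liminf_n\ \sup_\cN\PP\{\psi_n(X_{n+1})\ne Y_{n+1}\}\ge e(V_{q'}),\qquad q'=\frac{\kappa q_c^2}{\kappa q_c+1-q_c}.
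\]
Moreover, $e(V_{q'})>\cE_\cN(c)$ whenever $\cE_\cN(c)<1-\max_y\pi_y$.
\end{theorem}

This applies to a maximizer of the mean variance index, or of any other criterion, once it is penalized or thresholded down to $O(s)$ predictors. It also applies to screening down to $O(s)$ predictors, whatever classifier follows.

\section{Examples}\label{s4}

\subsection{Two classes with unrestricted predictors}

If $Y$ is a function of $U$, then (\ref{binary}) gives
\[
\cE_\cP(c)=\min\{c/(2\log2),\ \pi_1,\ \pi_2\}
\]
for every $d$ and every decision region.

In general, $\{\log2-h(\eta)\}/|\eta-\frac12|$ increases with $|\eta-\frac12|$. An optimal $\alpha$ is therefore the indicator that $\eta$ lies in an interval around $\frac12$, with randomization at the endpoints. For equally likely classes, one can beat guessing in the limit if and only if $c<I(Y;U)$. Suppose next that $\eta$ has a density that is continuous at $\frac12$, with value $\rho>0$. An interval of small half-width $t$ gains about $\rho t^2$ and costs about $4\rho t^3/3$. Hence
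\[
\cE_\cP(c)-e(U)\sim\rho^{1/3}(3c/4)^{2/3}\qquad(c\downarrow0).
\]

\subsection{Index model}

If $X$ is normal, then $J(V_Q)=I(Y;V_Q)$. The constraints in (\ref{EP}) and (\ref{EN}) then agree, and normality only restricts the way in which the indexes can be degraded. For example, let $Y$ record the sign of a single index, as in Model II of Chen et al.\ (2018). Then
\[
\cE_\cN(c)=\frac{\arccos\sqrt q}{\pi},\qquad\text{where}\quad
\E\,h\Big[\Phi\Big\{\varepsilon\sqrt{q/(1-q)}\Big\}\Big]=\min(c,\log2).
\]
This curve is continuous, in contrast to the all-or-nothing behaviour found for independent predictors and equal coefficients.

\subsection{Normal classes}

Suppose that $U$ given $Y=y$ is normal with covariance $\Sigma_y$, for any number of classes. Then
\[
J(V_Q)=-\tfrac12\sum_y\pi_y\log\det\{I_d-Q^{1/2}(I_d-\Sigma_y)Q^{1/2}\}.
\]
The simplest instance is Fisher's model, with equally likely classes $N(\pm\mu,\Sigma)$ and sparse $\Sigma^{-1}\mu$. With $\Delta^2=\mu^\T\Sigma^{-1}\mu$, it gives $\cE_\cN(c)=\Phi[-\{(1+\Delta^2)e^{-2c}-1\}_+^{1/2}]$. Since $J(U)$ can exceed $\log R$, normal noise can make classification possible at sample sizes where it is impossible for unrestricted predictors.

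\section{Conclusion}\label{s5}

We have found the limiting minimax error of sparse dimension reduction followed by classification, with no model for the link and no restriction on the covariance. One case remains open. For unrestricted predictors with $R\ge3$ and $d\ge2$, our results only bound the minimax error above by $\cE_\cP(c)$ and, under Condition (3), below by $\cE_\cN(c)$. The limits are taken with $\nu$ fixed, so they do not cover a growing number of classes. Finally, our procedure integrates over all supports, and we make no claim about what can be attained in polynomial time.

\section{Appendix}

We repeatedly use Gibbs' inequality, $\int F\,d\rho\le\KL(\rho\|\Pi)+\log\int e^F d\Pi$. In the upper bounds, all $o(\cdot)$ and $o_P(\cdot)$ terms are uniform over the class of laws considered.

\subsection{Proof of Theorem \ref{t1}}

\begin{lemma}\label{l1}
Fix a score $g$ of dimension $d$ and a block length $m$, with $m=1$ for a label score and $m>d$ for an entropy score. Let $F^*$ be the block score (\ref{score}) computed from the true indexes $U_i$, and put $\Gamma=\E F^*/m$. Let $\E'$ denote expectation over a new block $O'$. Then
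\[
\E'\log\hat\ell(O')\ge m(\Gamma-c)-o_P(1).
\]
\end{lemma}

\begin{proof}
Put $b=m\sup|g|$ and $\ell_t(o)=\int\exp F_{t,\theta}(o)\,\Pi_t(d\theta)$. By telescoping and Gibbs' inequality, every law $\rho$, even one depending on the data, satisfies
\begin{equation}\label{tele}
\sum_t\log\ell_t(O_t)=\log\int e^{\sum_tF_{t,\theta}(O_t)}\Pi(d\theta)\ge\int\sum_tF_{t,\theta}(O_t)\,\rho(d\theta)-\KL(\rho\|\Pi).
\end{equation}
Let $S$ have size $s$ and contain the nonzero rows of $B$, and write $U=\tilde B^\T\tilde X_S$. Let $\rho$ be the law of $(S,G_0+\delta G')$, where $G'$ is standard normal and
\[
G_0=(s/n_S)^{1/2}C_S^{1/2}\tilde B,\qquad\delta=s/n.
\]
Then $\|G_0\|_F^2=(s/n_S)\sum_{i\le n_S}|U_i|^2$ has mean $sd$. By Condition (2),
\begin{equation}\label{klcost}
\KL(\rho\|\Pi)\le\log n+\log\binom ps+\tfrac12\|G_0\|_F^2+(s+1)d\log(1/\delta)\le cn+o_P(n).
\end{equation}

Consider an observation $i>n_S$. Write $x=\tilde X_{i,S}$, and let $\lambda=x^\T(C_S+xx^\T)^+x$ be its leverage. The leverages of the $n_S+1$ vectors involved are exchangeable and sum to at most $s+1$. Thus $\E\lambda\le2s/n_S\to0$. If $\lambda\le\frac12$, then $x$ lies in the range of $C_S$, and $x^\T C_S^+x=\lambda/(1-\lambda)\le2\lambda$. On that event, under $\rho$,
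\[
u_\theta(X_i)-U_i=\delta(n_S/s)^{1/2}G'^\T(C_S^+)^{1/2}x.
\]
Consequently $\E[|u_\theta(X_i)-U_i|^2;\lambda\le\frac12]\le4d\delta^2$, and $u_\theta(X_i)-U_i\to0$ in probability.

The block score is bounded. It is continuous at almost every $(U_1,\dots,U_m)$, because $U$ has a density. As $\nu$ and $m$ are fixed, $\E\int|F_{t,\theta}(O_t)-F^*(O_t)|\,\rho(d\theta)\to0$ uniformly over the times at which these candidates are active. There are only $o(n)$ other times. By the law of large numbers, (\ref{tele}) and (\ref{klcost}),
\[
T^{-1}\sum_t\log\ell_t(O_t)\ge m(\Gamma-c)-o_P(1).
\]

The function $\ell_t$ depends only on $O_1,\dots,O_{t-1}$, and $|\log\ell_t|\le b$. The variables $\log\ell_t(O_t)-\E'\log\ell_t(O')$ are therefore bounded martingale differences, and their average is $o_P(1)$. By concavity, $\bar\ell=T^{-1}\sum_t\ell_t$ satisfies
\[
\E'\log\bar\ell(O')\ge m(\Gamma-c)-o_P(1).
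\]
Given the data, $\hat\ell(o)$ is an average of $k$ independent variables in $[e^{-b},e^b]$ with mean $\bar\ell(o)$. Hence $\E|\log\hat\ell(o)-\log\bar\ell(o)|\le e^{2b}k^{-1/2}$ for every $o$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Every fixed run is included in the procedure for large $n$. For a label score $g$ of dimension $d$, Lemma \ref{l1} gives
\begin{equation}\label{logloss}
H(Y\mid\hat V)\le-\E'\log\hat q(Y\mid X)\le\log R-\E g(U,Y)+c+o_P(1).
\end{equation}
Since $I(Y;X\mid\hat V)=H(Y\mid\hat V)-H(Y\mid U)$, the first assertion follows from (\ref{dv}).

Now let $g$ be an entropy score of dimension $d$ with Lipschitz constant $C_g$. For vectors $u_1,\dots,u_m$ with nonsingular $\hat\Sigma$, put $\hat u_i=\hat\Sigma^{-1/2}(u_i-\bar u)$ and $\delta_m=|\bar u|+\|\hat\Sigma^{1/2}-I_d\|_F$. We have $u_i-\hat u_i=\bar u+(\hat\Sigma^{1/2}-I_d)\hat u_i$ and $m^{-1}\sum_i\hat u_i\hat u_i^\T=I_d$. Thus
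\begin{equation}\label{std}
\Big|\sum_ig(\hat u_i,y_i)-\sum_ig(u_i,y_i)\Big|\le C_g\,m\,\delta_m.
\end{equation}
Applied to $u_i=U_i$, this shows that $\Gamma\to\E g(U,Y)$ as $m\to\infty$.

Suppose instead that the $u_i$ are a sample from a nonsingular normal law. Let the orthogonal maps of $\RR^m$ that fix $(1,\dots,1)^\T$ act on the $m\times d$ data matrix. They preserve its law, leave $(\bar u,\hat\Sigma)$ unchanged, and act transitively on standardized samples. So $(\hat u_i)_{i\le m}$ is independent of $(\bar u,\hat\Sigma)$, and its law does not depend on the normal law chosen. Choose $\gamma_d$, and let $\epsilon_m=\E\delta_m$, which tends to zero. For any fixed labels, (\ref{std}), independence and Jensen's inequality give
\[
1=\E e^{\sum_ig(u_i,y_i)}\ge\E e^{\sum_ig(\hat u_i,y_i)}\cdot e^{-C_gm\epsilon_m}.
\]
The exponential of the block score therefore has mean at most $e^{C_gm\epsilon_m}$ under every normal law independent of the labels. This includes singular laws, under which the score is zero.

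The function $\hat\ell$ depends on a block only through the pairs $(\hat V(x_i),y_i)$. Apply Gibbs' inequality, with $m$ independent copies of $(\hat V^*,Y)$ as the reference law. This gives
\[
\E'\log\hat\ell(O')\le mJ(\hat V)+C_gm\epsilon_m.
\]
By Lemma \ref{l1}, $J(\hat V)\ge\Gamma-c-C_g\epsilon_m-o_P(1)$. Choose $g$ nearly optimal in (\ref{dv}), and then $m$ large.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

We begin with a lemma used in all the lower bounds. Put $r=s-d$ and $w=\lfloor p/s\rfloor$, so that $rw+d\le p$ and $n^{-1}r\log w\to c$. For each $n$, suppose we are given a random vector $Z$ that includes the label $Y$, a conditional law $\mu_Z$ on $\RR^r$, and a conditional product law $\mu_Z^0=\bigotimes_{l\le r}\mu^0_{Z,l}$. For $A\subset\{1,\dots,r\}$ let
\[
K(A)=\E\,\KL(\mu_{Z,A}\|\mu^0_{Z,A}),
\]
where the subscript $A$ denotes the marginal on those coordinates. Write $K=K(\{1,\dots,r\})$.

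From now on an observation is $O=(Z,\xi)$, with $\xi\in\RR^{r\times w}$. Under $P_0$ the entries of $\xi$ are independent given $Z$, and those in row $l$ have law $\mu^0_{Z,l}$. For $\sigma\in\{1,\dots,w\}^r$, the law $P_\sigma$ differs only in that $\xi_\sigma=(\xi_{l,\sigma_l})_{l\le r}$ is drawn from $\mu_Z$, independently of the other entries given $Z$.

\begin{lemma}\label{l2}
Suppose that
\begin{itemize}
\item[(i)] for some $c'<c$ and all large $n$, $K(A)\le c'|A|/r$ for every $A$;
\item[(ii)] the law under $P_\sigma$ of the likelihood ratio $(d\mu_Z/d\mu_Z^0)(\xi_\sigma)$ does not depend on $n$.
\end{itemize}
Let $\sigma$ be uniform, and let $O_1,O_2,\dots$ be independent with law $P_\sigma$ given $\sigma$. Let $O'\sim P_0$ be independent of them. Then the total variation distance between the laws of $(O_1,\dots,O_n,O_{n+1})$ and $(O_1,\dots,O_n,O')$ tends to zero.
\end{lemma}

\begin{proof}
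Fix $\delta>0$ with $(1+\delta)c'<c$, and put $n'=\lfloor(1+\delta)n\rfloor$. For large $n$,
\begin{equation}\label{rate}
n'K(A)\le|A|\log w\qquad\text{for every }A.
\end{equation}
Fix $\epsilon>0$. Clip the likelihood ratio to an interval $[1/C,C]$, and divide it by its $\mu_z^0$-integral, which lies in $[1/C,1+1/C]$. For $C$ large this gives a function $\ell(z,x)$ with
\[
\int\ell(z,x)\,\mu_z^0(dx)=1,\qquad|\log\ell|\le b,\qquad\E\log\ell(Z,\xi_\sigma)\ge K-\epsilon.
\]
By (ii), the constant $b$ can be taken independent of $n$.

Let $D_i=\KL\{\mathrm{law}(O_1,\dots,O_i)\|P_0^{\otimes i}\}$. Since $\KL(P_\sigma\|P_0)=K$, we have
\[
D_{n'}=n'K-I(\sigma;O_1,\dots,O_{n'}).
\]
Put $\Lambda(\tau)=\prod_{i\le n'}\ell(Z_i,\xi_{i,\tau})$. Comparing the posterior of $\sigma$ with the law proportional to $\Lambda$ gives
\[
I(\sigma;O_1,\dots,O_{n'})\ge\E\log\Lambda(\sigma)-\E\log\Big\{w^{-r}\sum_\tau\Lambda(\tau)\Big\}.
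\]
The first term is at least $n'(K-\epsilon)$.

For the second term, condition on $\sigma$ and on all the pairs $(Z_i,\xi_{i,\sigma})$. Let $\ell_A$ be obtained from $\ell$ by integrating the coordinates outside $A$ against $\mu_z^0$. If $\tau$ agrees with $\sigma$ exactly on $A$, then the conditional mean of $\Lambda(\tau)$ is $\Lambda_A=\prod_i\ell_A(Z_i,\xi_{i,\sigma})$. There are at most $w^{r-|A|}$ such $\tau$. By Jensen's inequality,
\[
\E\log\Big\{w^{-r}\sum_\tau\Lambda(\tau)\Big\}\le r\log2+\E\max_A\{\log\Lambda_A-|A|\log w\}.
\]
Gibbs' inequality and (\ref{rate}) give $\E\log\Lambda_A\le n'K(A)\le|A|\log w$. Each $\log\Lambda_A$ is a sum of $n'$ independent variables in $[-b,b]$. By Hoeffding's lemma, the expected maximum over the $2^r$ sets is at most $b(2n'r\log2)^{1/2}$. As $r=o(n)$, we conclude that $D_{n'}\le n'\epsilon+o(n)$.

Finally,
\[
D_{i+1}-D_i=\E\,\KL\{\mathrm{law}(O_{i+1}\mid O_1,\dots,O_i)\|P_0\}
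\]
is nondecreasing in $i$, by exchangeability and the convexity of $\KL$. Therefore
\[
D_{n+1}-D_n\le D_{n'}/(n'-n)\le\epsilon(1+\delta)/\delta+o(1).
\]
The left side is the Kullback--Leibler divergence between the two laws in the statement. Since $\epsilon$ is arbitrary, Pinsker's inequality completes the proof.
\end{proof}

We apply the lemma as follows. Let $X$ be a function of $O$ that does not depend on $\sigma$, padded with zeros to length $p$. Suppose that the law of $(X,Y)$ under every $P_\sigma$ belongs to $\mathcal C$. Then the maximal error of any classifier over $\mathcal C$ is at least its average error on an independent test point from $P_0$, minus $o(1)$.

\begin{proof}[Proof of Theorem \ref{t2}]
\textbf{Part 1: the upper bound.} By Sauer's lemma, the rules from which $\hat\psi$ is chosen label $n_2$ points in at most
\[
R^{2^k}(n_2+1)^{k(2k^4+1)}+kR^{(k+1)^R}=e^{o(n_2)}
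\]
ways. The Vapnik--Chervonenkis inequality then gives
\begin{equation}\label{erm}
\text{error of }\hat\psi\ \le\ \text{infimum of the errors of these rules}+o_P(1).
\end{equation}
Fix $\epsilon>0$ and a label score within $\epsilon/2$ of the supremum in (\ref{dv}). Its $\hat q$ is bounded away from zero. The rounded vector $V^\circ$ thus has sum at most one and satisfies $\log V^\circ_y\ge\log\hat q(y\mid X)-o(1)$. By (\ref{logloss}),
\[
I(Y;U\mid V^\circ)=H(Y\mid V^\circ)-H(Y\mid U)\le c+\epsilon
\]
with probability tending to one. Also $Y\indep V^\circ\mid U$, so $e(V^\circ)\le\cE_\cP(c+\epsilon)$ on that event. The Bayes rule for $V^\circ$ is among the rules in (\ref{erm}). The function $\cE_\cP$ is concave, since one may choose at random between two variables $V$ and record the choice. It is therefore continuous at $c>0$. Let $\epsilon\downarrow0$.

\textbf{Part 2: a lower bound for degradations along lines.} Suppose that $Y\indep V\mid U$ and $I(Y;U\mid V)<c'<c$. Suppose also that
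\begin{equation}\label{line}
U=U^0+\zeta z_\tau,
\end{equation}
where $\zeta$ is real, $z_0,\dots,z_{j_0}$ are fixed nonzero vectors, and $U^0\in\RR^d$ and $\tau\in\{0,\dots,j_0\}$ are functions of $V$. We claim that
\begin{equation}\label{claim}
\liminf_n\mathcal R_n(\cP)\ge e(V).
\end{equation}
Let
\[
K_j=\E\big[1\{\tau=j\}\,\KL\{\mathrm{law}(\zeta\mid V,Y)\|\mathrm{law}(\zeta\mid V)\}\big].
\]
Then $\sum_jK_j=I(Y;U\mid V)<c'$. For large $n$ we can thus split the $r$ rows into groups of sizes $r_j\ge\max(1,rK_j/c')$. Given $(V,Y)$, choose a row $l^*$ uniformly from group $\tau$, and put $Z=(V,Y,l^*)$. Under both $\mu_Z$ and $\mu_Z^0$, all coordinates other than $l^*$ are zero. Coordinate $l^*$ has the law of $\zeta$ given $(V,Y)$ under $\mu_Z$, and the law of $\zeta$ given $V$ under $\mu_Z^0$.

If $A_j$ is the part of $A$ in group $j$, then $K(A)=\sum_jK_j|A_j|/r_j\le c'|A|/r$. The likelihood ratio is a fixed function of $(V,Y,\zeta)$. So Lemma \ref{l2} applies.

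Take $X=(U^0,\xi)$, and let $j(l)$ be the group of row $l$. Under $P_\sigma$,
\[
U=U^0+\sum_{l\le r}z_{j(l)}\xi_{l,\sigma_l}
\]
is linear in $r+d=s$ coordinates of $X$. Moreover, $X$ is generated from $(U,V)$ and independent randomness, so $Y\indep X\mid U$. Hence the law of $(X,Y)$ is in $\cP$. Under $P_0$ we have $Y\indep X\mid V$, so every rule has error at least $e(V)$. This proves (\ref{claim}).

When $d=1$, every $V$ satisfies (\ref{line}) with $U^0=0$ and $z_0=1$. The continuity of $\cE_\cP$ then gives the theorem in that case.

\textbf{Part 3: two classes.} Let $\cE'$ be the right side of (\ref{binary}). We show that $\cE_\cP(c)\le\cE'\le\liminf_n\mathcal R_n(\cP)$. With Part 1, this proves the remaining assertions.

Let $V$ be admissible in (\ref{EP}). Put $m_\pm=\E[(\eta-\frac12)_\pm\mid V]$ and $m_0=\min(m_+,m_-)$. Since $e(V)=\frac12-\E|m_+-m_-|$, we have $e(V)-e(U)=2\E m_0$. Let $\beta$ equal $m_0/m_+$ when $\eta>\frac12$, equal $m_0/m_-$ when $\eta<\frac12$, and equal $0$ otherwise. Then
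\[
0\le\beta\le1,\qquad\E[\beta(\eta-\tfrac12)\mid V]=0,\qquad\E[\beta|\eta-\tfrac12|]=2\E m_0.
\]
Write $\mathrm{kl}$ for the divergence between Bernoulli laws. A weighted mean of $\mathrm{kl}(\eta,x)$ is smallest when $x$ is the weighted mean of $\eta$. Applying this given $V$, with weight $\beta$, yields
\[
c\ge I(Y;U\mid V)=\E\,\mathrm{kl}\{\eta,\E(\eta\mid V)\}\ge\E[\beta\,\mathrm{kl}(\eta,\tfrac12)]=\E[\beta\{\log2-h(\eta)\}].
\]
Thus $\alpha=\E(\beta\mid U)$ is admissible in (\ref{binary}), and $\cE_\cP(c)\le\cE'$.

Conversely, let $\alpha$ be admissible in (\ref{binary}). After multiplying it by a constant slightly below one, we may assume that its cost is strictly less than $c$. Let $f$ be the density of $U$, and put $f_\pm^0=\alpha(\eta-\frac12)_\pm f$. These two functions have equal integrals. We match them by translations. Enumerate the nonzero rational vectors as $z_1,z_2,\dots$, and define
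\[
\phi_j(u)=\min\{f_+^{j-1}(u),f_-^{j-1}(u+z_j)\},\qquad f_+^j=f_+^{j-1}-\phi_j,\qquad f_-^j=f_-^{j-1}-\phi_j(\cdot-z_j).
\]
The decreasing limits $f_\pm^\infty$ have equal integrals. The function
\[
z\mapsto\int\min\{f_+^\infty(u),f_-^\infty(u+z)\}\,du
\]
is continuous and vanishes at every $z_j$, so it vanishes everywhere. Integrating over $z$ shows that one of $f_\pm^\infty$ is zero almost everywhere, and hence both are. Therefore $2\sum_j\int\phi_j=\E[\alpha|\eta-\frac12|]$.

Fix $j_0$. Given $U=u$, generate $V=(\tau,U^0)$ independently of $Y$ as follows, for $1\le j\le j_0$:
\begin{itemize}
\item if $\eta(u)>\frac12$, put $V=(j,u)$ with probability $\phi_j(u)/\{|\eta(u)-\frac12|f(u)\}$;
\item if $\eta(u)<\frac12$, put $V=(j,u-z_j)$ with probability $\phi_j(u-z_j)/\{|\eta(u)-\frac12|f(u)\}$.
\end{itemize}
These probabilities sum to some $\alpha'(u)\le\alpha(u)$. With the remaining probability put $V=(0,u)$, and let $z_0$ be any nonzero vector.

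Given $V=(j,u)$ with $j\ge1$, the vector $U$ equals $u$ or $u+z_j$, with probabilities inversely proportional to $|\eta-\frac12|$ at these points. Hence $\PP(Y=1\mid V)=\frac12$ there. So (\ref{line}) holds, and
\[
I(Y;U\mid V)=\E[\alpha'\{\log2-h(\eta)\}]<c,\qquad e(V)=e(U)+2\sum_{j\le j_0}\int\phi_j.
\]
Apply (\ref{claim}), let $j_0\to\infty$, and take the supremum over $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Let $\nu^*$ be the product of $\gamma_d$ and the law of $Y$, and let $L=d\nu/d\nu^*$. Write $\E^*$ for expectation when $(U,Y)\sim\nu^*$ and all added noise keeps its law. Put
\[
L_Q(x,y)=\E L\{x+(I_d-Q)^{1/2}\varepsilon,y\},\qquad\varphi(x)=x\log x.
\]

\begin{lemma}\label{l3}
Assume Conditions (1) and (3).
\begin{itemize}
\item[(a)] The law of $(V_Q,Y)$ is continuous in $Q$ in total variation. Both $e(V_Q)$ and $J(V_Q)$ are continuous in $Q$.
\item[(b)] If $J(V_Q)<J(U)$ and $Q_t=Q+t(I_d-Q)$ with $0<t\le1$, then $J(V_{Q_t})>J(V_Q)$.
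\item[(c)] Under (\ref{normal}), for each affine function $V$ of $X$ there is a $Q$ with $J(V)=J(V_Q)$. Moreover, some affine function of $V$ plus independent noise has the same joint law with $Y$ as $V_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Define $\mathcal T_Qf(v,y)=\E f\{Q^{1/2}v+(I_d-Q)^{1/2}\varepsilon,y\}$. The density of $(V_Q,Y)$ with respect to $\nu^*$ is $\mathcal T_QL$. Each $\mathcal T_Q$ is a contraction of $L^1(\nu^*)$. The map $Q\mapsto\mathcal T_Qf$ is continuous in $L^1(\nu^*)$ for bounded continuous $f$, and hence for every integrable $f$. This proves the claims about total variation and $e$. By Jensen's inequality,
\[
-1\le\varphi(\mathcal T_QL)\le\mathcal T_Q\varphi(L).
\]
Since $\varphi(L)$ is integrable, $\varphi(\mathcal T_QL)$ is uniformly integrable along any convergent sequence of matrices. So $J(V_Q)=\int\varphi(\mathcal T_QL)\,d\nu^*$ is continuous.

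(b) Under $\nu^*$ write $U=M+D_1+D_2$, with independent centred normal summands of covariances $Q$, $t(I_d-Q)$ and $(1-t)(I_d-Q)$. Put $D=D_1+D_2$. Then
\[
J(V_{Q_t})=\E^*\varphi\{L_{Q_t}(M+D_1,Y)\}\ge\E^*\varphi\{L_Q(M,Y)\}=J(V_Q).
\]
Suppose that equality holds. By strict convexity, for almost every value $(x,y)$ of $(M,Y)$, the function $f=L(x+\cdot,y)-L_Q(x,y)$ satisfies $\E^*[f(D)\mid D_1]=0$. Thus $\E^*[f(D)e^{i\omega^\T D_1}]=0$ for every $\omega$. The vector $D_1-tD$ is normal and independent of $D$, so $\E^*[f(D)e^{it\omega^\T D}]=0$ for every $\omega$. Hence $f(D)=0$ almost surely. This gives $J(V_Q)=J(U)$, a contradiction.

(c) Remove the degenerate directions of $V$ and standardize it, so that $V=CU+W'$ has mean zero and identity covariance. Here $W'$ is normal with covariance $I-CC^\T$. Put $Q=C^\T C\preceq I_d$. Under $\nu^*$, the vector $V$ is standard normal and independent of $Y$, and $U$ given $V$ is $N(C^\T V,I_d-Q)$. The likelihood ratio of $(V,Y)$ is therefore $L_Q(C^\T V,Y)$, where $C^\T V\sim N(0,Q)$ under $\nu^*$. So $J(V)$ depends on $C$ only through $Q$, and equals $J(V_Q)$.

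Finally, $C^\T V$ equals $QU$ plus independent $N(0,Q-Q^2)$ noise. Adding independent standard normal noise on the kernel of $Q$ to $(Q^+)^{1/2}C^\T V$ thus produces a copy of $V_Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{l3}(a) and compactness, the maximum in (\ref{EN}) is attained, and $\cE_\cN(c+\epsilon)\to\cE_\cN(c)$ as $\epsilon\downarrow0$.

\textbf{Part 1: the upper bound.} Let $e_k(Q)$ be the infimum of the errors of rules that are functions of $k$ half-space indicators of $V_Q$. It is continuous in $Q$ by Lemma \ref{l3}(a). It decreases to $e(V_Q)$ as $k\to\infty$, because Borel sets can be approximated in measure by finite unions of boxes. By Dini's theorem the convergence is uniform in $Q$.

Let $\hat Q$ correspond to $\hat V$ in Lemma \ref{l3}(c). Fixing the independent noise there at a favourable value shows that rules based on $k$ half-spaces in $\hat V$ achieve errors down to $e_k(\hat Q)$. By (\ref{erm}), the error of $\hat\psi$ is at most $e(V_{\hat Q})+o_P(1)$. By Theorem \ref{t1}, $e(V_{\hat Q})\le\cE_\cN(c+\epsilon)$ with probability tending to one. Let $\epsilon\downarrow0$.

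\textbf{Part 2: the lower bound.} It suffices to prove $\liminf_n\mathcal R_n(\cN)\ge e(V_Q)$ when
\[
Q\prec I_d,\qquad J(U)-J(V_Q)<c'<c.
\]
Indeed, by Lemma \ref{l3}(b) an arbitrarily small change of a maximizer makes the constraint in (\ref{EN}) strict. By Lemma \ref{l3}(a) we may then multiply it by a constant slightly below one. After rotating $U$, assume that $Q=\mathrm{diag}(q_1,\dots,q_d)$.

Put $M=Q^{1/2}V_Q$, $D=U-M$ and $Z=(M,Y)$. Under $\nu^*$, the vector $D$ is $N(0,I_d-Q)$ and independent of $Z$. Under $\nu$, its conditional density given $Z$, relative to that normal law, is
\begin{equation}\label{ratio}
L(M+D,Y)/L_Q(M,Y).
\end{equation}
The logarithm of (\ref{ratio}) has mean $J(U)-J(V_Q)$. By the chain rule this mean equals $\sum_jK_j$, where
\[
K_j=\E\,\KL\{\mathrm{law}(D_j\mid Z,D_1,\dots,D_{j-1})\,\|\,N(0,1-q_j)\}
\]
and $D_j$ now denotes the $j$th coordinate of $D$.

Split the $r$ rows into groups $S_1,\dots,S_d$ of sizes $r_j\ge\max(1,rK_j/c')$. For $l\in S_j$ let $\mu^0_{Z,l}=N\{0,(1-q_j)/r_j\}$. Let $\omega\sim\mu_Z^0$ be independent of everything else, with group means $\bar\omega_j$. Let $\mu_Z$ be the conditional law given $Z$ of the vector with coordinates
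\[
x_l=D_j/r_j+\omega_l-\bar\omega_j,\qquad l\in S_j.
\]
Under $\mu_Z^0$ the group sums are independent of the deviations from the group means, and $\mu_Z$ changes only the law of the sums. Hence $d\mu_Z/d\mu_Z^0$ is (\ref{ratio}), which proves (ii) of Lemma \ref{l2}. For the same reason, with $S_{<j}=S_1\cup\dots\cup S_{j-1}$, we have $K(S_{<j}\cup S_j)-K(S_{<j})=K_j$.

For $l\notin A$, the increment
\[
K(A\cup\{l\})-K(A)=\E\,\KL\{\mathrm{law}(x_l\mid Z,x_A)\|\mu^0_{Z,l}\}
\]
is nondecreasing in $A$, by the convexity of $\KL$. With $A_j=A\cap S_j$, it follows that
\[
K(A)\le\sum_j\{K(S_{<j}\cup A_j)-K(S_{<j})\}.
\]
By symmetry the $j$th term depends only on $|A_j|$. It is convex in $|A_j|$, because its increments are nondecreasing. It equals $0$ at $|A_j|=0$ and $K_j$ at $|A_j|=r_j$. So it is at most $K_j|A_j|/r_j\le c'|A_j|/r$, which proves (i).

Define the predictors by
\begin{equation}\label{design}
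X_{l,i}=M_j/r_j+\xi_{l,i},\qquad l\in S_j,\quad 1\le i\le w.
\end{equation}
Under $P_\sigma$ we have $U_j=\sum_{l\in S_j}X_{l,\sigma_l}$. Also $X$ is a linear function of $U$ and of normal variables independent of $(U,Y)$. Thus the law of $(X,Y)$ is in $\cN$. Under $P_0$ we have $Y\indep X\mid M$, so every rule has error at least $e(M)\ge e(V_Q)$. Lemma \ref{l2} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
For $0\le q_1<q_2\le1$, the pair $(V_{q_1},Y)$ can be realized by
\begin{equation}\label{degrade}
V_{q_1}=(q_1/q_2)^{1/2}V_{q_2}+(1-q_1/q_2)^{1/2}\varepsilon',
\end{equation}
with new standard normal noise $\varepsilon'$. Hence $J(V_q)$ is nondecreasing in $q$ and $e(V_q)$ is nonincreasing. With Lemma \ref{l3}(a), this justifies $q_c<1$ and $\cE_\cN(c)=e(V_{q_c})$.

Take $q\in(q_c,1)$. By Lemma \ref{l3}(b) and monotonicity, $J(U)-J(V_q)<c$. We may therefore use the design (\ref{design}) and replace the test point by an independent one from $P_0$. Condition on the training sample and the randomization. After multiplication by $r$, each nonzero coordinate used by $\psi_n$ equals $M$ plus independent $N\{0,r(1-q)\}$ noise. The average of these coordinates is sufficient for $M$, and hence for $Y$. Its noise variance is at least $r(1-q)/(\kappa s)$, which tends to $(1-q)/\kappa$.

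Since $M=qU+(q-q^2)^{1/2}\varepsilon$, the limiting error is at least $e(V_{\tilde q})$, where
\[
\tilde q=q^2/\{q+(1-q)/\kappa\}.
\]
Letting $q\downarrow q_c$ proves the first assertion.

Suppose that $e(V_{q_c})<1-\max_y\pi_y$. Then $q_c>0$, so $q'<q_c$. Couple $V_{q'}$ and $V_{q_c}$ by (\ref{degrade}). Let $y$ be a label that a Bayes rule for $V_{q'}$ outputs with positive probability. The normal density is positive, so the rule outputs $y$ with positive probability given any value of $V_{q_c}$. If $e(V_{q'})=e(V_{q_c})$, then $y$ must maximize $\PP(Y=\cdot\mid V_{q_c})$ almost surely. This gives $e(V_{q_c})=1-\pi_y$, a contradiction.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. {\sl IEEE Trans. Inform. Theory} 65.

Alquier, P. and Biau, G. (2013). Sparse single-index model. {\sl J. Mach. Learn. Res.} 14.

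Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. {\sl J. Mach. Learn. Res.} 7.

Cai, T. T. and Zhang, L. (2019). High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. {\sl J. R. Stat. Soc. B} 81. arXiv:1804.03018.

Catoni, O. (2004). {\sl Statistical Learning Theory and Stochastic Optimization}. Springer.

Chen, X., Wu, J., Yao, Z. and Zhang, J. (2018). Sufficient dimension reduction for classification. arXiv preprint, December 2018.

Cook, R. D. (1998). {\sl Regression Graphics}. Wiley.

Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. {\sl J. Amer. Statist. Assoc.} 104.

Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\sl J. Amer. Statist. Assoc.} 110.

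Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. {\sl Proc. Natl. Acad. Sci. USA} 105.

Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. {\sl Ann. Statist.} 41.

Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. {\sl Proc. 29th ACM Symposium on Theory of Computing}.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. {\sl IEEE Trans. Inform. Theory} 39.

Haussler, D., Kearns, M. and Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. {\sl Mach. Learn.} 14.

Huber, P. J. (1985). Projection pursuit. {\sl Ann. Statist.} 13.

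Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. {\sl IEEE Trans. Inform. Theory} 58.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\sl J. Amer. Statist. Assoc.} 86.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. {\sl Ann. Statist.} 49. arXiv:1701.06009.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\sl Electron. J. Stat.} 6. arXiv:1008.0526.

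Wyner, A. D. (1975). The common information of two dependent random variables. {\sl IEEE Trans. Inform. Theory} 21.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\sl Ann. Statist.} 27.

\endgroup
\end{document}
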